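\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsopt}{\eps_{\mathrm{opt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Empirical MDP is the Sparsest Model for Planning,\\ but not for Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discounted Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, planning in the empirical MDP built from $\wt O(H^3/\eps^2)$ samples per state-action pair gives an $\eps$-optimal policy, and this sample size is minimax optimal. The empirical MDP is also a compressed description of the dynamics: it is sparse, it is built without looking at the reward, and it serves any fixed reward with high probability. We ask whether a smaller description exists when the transition kernel is known exactly.

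For planning, the answer is no. Any data structure from which an $\eps$-optimal policy can be computed, for a reward revealed later, needs $\Omega(SA\min\{S,H^3/\eps^2\})$ bits, even with two actions. Plain sampling is therefore an optimal compression scheme, up to logarithmic factors.

For policy evaluation, which has the same sample complexity as planning, the answer is yes. Every Markov chain can be randomly reweighted so that each state keeps only $\wt O(H^2/\eps^2)$ of its successors and, for any fixed reward, all values are preserved to within $\eps$ with high probability. At a fixed relative accuracy, the number of successors is only polylogarithmic in the horizon. More generally, $\wt\Theta(\min\{S,\min\{m,H\}H^2/\eps^2\})$ successors per pair are necessary and sufficient to evaluate $m$ policies. The construction is a random walk on transition kernels, and its analysis combines the total variance bound for MDPs with an entropy inequality for occupancy measures.
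\end{abstract}

\section{Introduction}

How much must an agent remember about its environment in order to solve a task that it has not yet been given? One reason to learn a model, rather than a value function, is that the model can be reused when the reward changes. This makes it natural to ask how small a reusable model can be.

Work on reinforcement learning with a generative model gives an upper bound. Draw $N$ next states at each state-action pair, and form the empirical MDP. \citet{aky} proved that $N=\wt O(H^3/\eps^2)$ suffices for every accurate solution of this MDP to be $\eps$-optimal in the true one, provided $\eps\le\sqrt H$. The restriction on $\eps$ was later removed \citep{li,zc25}, and the logarithmic factor is now known exactly \citep{zc26}. As \citet{aky} emphasize, $N$ can be far smaller than the number of states. The empirical MDP then omits almost every transition, and yet it supports planning for any fixed reward.

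The matching lower bounds \citep{azar,zc26} do not explain the size of this model. They measure the difficulty of estimating a small probability, and their standard hard instances have a constant number of successors per pair. Such instances are hard to learn but easy to store. This work asks: \emph{if the transition kernel is known, is there a sparser model that does what the empirical MDP does?} We find that the answer depends on whether the model is used to choose a policy or to evaluate one.

\subsection{Our Contributions}

Table~\ref{tab} summarizes the results. We first show that for planning the empirical MDP cannot be improved by more than logarithmic factors. The lower bound counts bits, so it applies to sparse models, latent-state models and all other representations. It also applies to the memory of a learner that sees the reward only after sampling ends. When the reward is known in advance, $\wt O(SA)$ memory suffices at the minimax sample size \citep{clz}. When it is not, and $H^3/\eps^2\le S$, the memory must be about as large as that whole sample.

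We then show that a model for evaluating a policy can be sparser by a factor of $H$. Sample complexity does not show this difference, since evaluation also needs $H^3/\eps^2$ samples per state \citep{azar,pw}. The saving shrinks linearly with the number of policies, and it disappears at $H$ policies.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Task} & \textbf{Empirical MDP} & \textbf{Sparsest model} & \textbf{Result}\\
\hline
Evaluate one policy & $H^3/\eps^2$ & $H^2/\eps^2$ & Theorems~\ref{thm:upper}, \ref{thm:mlower}\\
\hline
Evaluate $m$ policies & $H^3/\eps^2$ & $\min\{m,H\}\,H^2/\eps^2$ & Theorems~\ref{thm:upper}, \ref{thm:mlower}\\
\hline
Estimate the optimal value & $H^3/\eps^2$ & $H^3/\eps^2$ & Theorem~\ref{thm:lower}(b)\\
\hline
Find an $\eps$-optimal policy & $H^3/\eps^2$ & $H^3/\eps^2$ & Theorem~\ref{thm:lower}(a), Corollary~\ref{cor}\\
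\hline
\end{tabular}
\caption{\small\textbf{Successors per state-action pair in a model built before the reward is known.} Rewards lie in $[0,1]$ and errors are in the supremum norm. All entries are worst-case, are capped at $S$, and omit logarithmic factors. The third column is tight.}
\label{tab}
\end{table}

Judging a model by the values it predicts is the theme of work on value equivalence \citep{grimm} and its rate-distortion versions \citep{avr}. We do not know of bounds on model size of the present kind in that literature. Closer to our upper bound is the spectral sparsification of graphs \citep{ss} and of Markov chains \citep{cohen17}. Those results bound the total number of edges, and they control errors for all vectors at once in a weighted Euclidean norm. We bound the degree of every state and control the error at every state, where a guarantee for all rewards at once is impossible (Section~\ref{sec:setting}). A table of $\wt O(H^2/\eps^2)$ trajectory endpoints per state also evaluates one policy, as is familiar from personalized PageRank \citep{fogaras}. That table is not a model of the dynamics. Our result is that a transition kernel of about the same size exists, using only transitions of the original MDP.

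Several of our tools are borrowed. The lower bound uses the information bound for random access codes \citep{antv}. Similar encoding arguments give lower bounds for graph sketches \citep{andoni,cheng}. The upper bound uses a random walk in a subspace, as in discrepancy theory \citep{lm}. Its closest precursor is the Eulerian sparsifier of \citet{jambulapati}, from which we take the small multiplicative steps, the logarithmic potential, and the idea of conserving flow among states that are close in effective resistance. The new ingredients are an optimal stopping problem that can read $H$ separate codes from a single row, and an argument that turns energy estimates into bounds at every starting state and on every row.

\section{Setting}\label{sec:setting}

\paragraph{Markov Decision Process}
There are $S$ states, $A$ actions, a transition kernel $P$, and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and call $P(\cdot\mid s,a)$ a \emph{row}. A reward is a function $r(s,a)\in[0,1]$. Policies are deterministic and stationary. For a policy $\pi$, let $P_\pi(s,\cdot)=P(\cdot\mid s,\pi(s))$ and $r_\pi(s)=r(s,\pi(s))$, so that
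\[
V^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad V^\star=\max_\pi V^\pi .
\]
A policy is $\eps$-optimal if $\norm{V^\star-V^\pi}_\infty\le\eps$. Values under kernels $\wh P$ and $\wt P$ carry the same accent. The letters $c,C$ denote positive absolute constants.

\paragraph{Sparse Models}
A \emph{$k$-sparse model} of $P$ is a random kernel $\wt P$ in which every row has at most $k$ nonzero entries, all within the support of the same row of $P$. It \emph{$(\eps,\delta)$-evaluates} a set of policies $\Pi$ if, for every fixed reward $r$,
\[
\Pr\Big(\max_{\pi\in\Pi}\norm{\wt V^\pi-V^\pi}_\infty>\eps\Big)\le\delta .
\]
The law of $\wt P$ may depend on $P$, $\gamma$ and $\Pi$, but not on $r$.

Other orders of quantifiers make the problem degenerate. If $\wt P$ may depend on $r$, two successors per row can reproduce $PV^\star$, and hence the optimal values and actions. If one $\wt P$ must serve all rewards, it cannot be sparse. To see this, let a state move uniformly to $S-1$ absorbing states. If the model keeps at most half of them, rewarding exactly those gives an error of at least $\gamma H/2$.

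\paragraph{Sketches}
An \emph{$M$-bit sketch} consists of an encoder, which maps $P$ to a string of $M$ bits, and a decoder, which receives the string and $r$. Both have unlimited computation, and they may share random bits for free. It is an \emph{$\eps$-policy sketch} if, for every $P$ and $r$, the decoder returns an $\eps$-optimal policy with probability at least $2/3$. It is an \emph{$\eps$-value sketch} if, with the same probability, it returns a vector within $\eps$ of $V^\star$ in the supremum norm.

\paragraph{The Empirical MDP}
Let $\wh P$ be the empirical kernel of $N$ independent samples from each row. It is a $\min\{S,N\}$-sparse model, and it can be stored in $O(SA\min\{S,N\}\log(SN))$ bits. For comparison we use the discounted theorem of \citet{zc26}. For each fixed $r$, with probability at least $1-\delta$, the optimal action values of $\wh P$ are $\eps$-accurate and every $(H/N)$-optimal policy for $\wh P$ is $\eps$-optimal for $P$, where
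\begin{equation}\label{eq:zc}
\eps=37\sqrt{H^3\log(16SA/\delta)/N}.
\end{equation}

\section{Main results}

We begin with planning. A row might seem to need only $(H/\eps)^2$ successors, since that many samples estimate the mean of a value function to within $\eps$. However, a planner can use the same row about $H$ times and stop when it reaches a favorable successor. The optimal value then depends on the probability of an event of mass about $1/H$, to relative accuracy $\eps/H$. The reward determines this event, so the encoder has to prepare for $H$ disjoint possibilities.

\begin{theorem}\label{thm:lower}
Let $S\ge8$ and $A\ge2$.
\begin{enumerate}
\item[(a)] If $\eps\le H/320$, every $\eps$-policy sketch uses at least $c\,SA\min\{S,\,H^3/\eps^2\}$ bits.
\item[(b)] If $\eps\le H/(40\log_2S)$, every $\eps$-value sketch uses at least $c\,SA\min\{S,\,H^3/(\eps\log S)^2\}$ bits.
\end{enumerate}
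\end{theorem}

By \eqref{eq:zc}, the empirical MDP attains both bounds up to logarithmic factors. The theorem also limits models with arbitrary real entries and arbitrary support, if they are to work with any accurate planner, as in \citet{aky}.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}(a), let $\epsopt\in(0,1]$. Suppose that for every $P$ there is a random kernel $\wt P$ with at most $Z$ nonzero entries such that, for each fixed $r$, with probability at least $2/3$, every $\epsopt$-optimal policy for $\wt P$ is $\eps$-optimal for $P$. Then
\[
Z\ge \frac{c\,SA\min\{S,H^3/\eps^2\}}{\log(SAH/\epsopt)} .
\]
\end{corollary}

When the policy is fixed, the encoder knows how trajectories behave, and only the reward is hidden. The difficulty is that a trajectory passes through up to $H$ sparsified rows, and it may use each of them many times. The next theorem shows that the errors can be coordinated so that they do not accumulate.

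\begin{theorem}\label{thm:upper}
Let $P$ be any kernel, $\Pi$ any set of $m$ policies, $\eps\in(0,H]$ and $\delta\in(0,1)$. There is a $k$-sparse model of $P$ that $(\eps,\delta)$-evaluates $\Pi$, with
\[
k=\Big\lceil C\,\frac{mH^2}{\eps^2}\,L^9\Big\rceil,\qquad L=\log\frac{4SAmH^2}{\eps\delta}.
\]
\end{theorem}

We have not optimized the power of $L$. For $m>H$, one can instead apply \eqref{eq:zc} to the chain of each policy and take a union bound. The better of the two constructions is optimal for every $m$, up to logarithmic factors.

\begin{theorem}\label{thm:mlower}
Let $S\ge8$, $A\ge2$, $m\ge1$ and $\eps\le H/25$. There are a kernel $P$ and a set $\Pi$ of at most $m$ policies such that every $k$-sparse model of $P$ that $(\eps,1/3)$-evaluates $\Pi$ has
\[
k\ge \frac{c\,\min\{S,\ \min\{m,H\}\,H^2/\eps^2\}}{\log(SH^2/\eps)} .
\]
\end{theorem}

\section{Analysis}

Sections~\ref{sec:stop} and~\ref{sec:lower} prove the lower bounds. The remaining sections prove Theorem~\ref{thm:upper}. There we observe the chain only at states that still have a large row, find many reweightings of these rows that barely change any value, and follow such reweightings at random until all rows are small.

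\subsection{A stopping problem that stores bits}\label{sec:stop}

The first lemma stores $b$ bits in a distribution on $2b$ points.

\begin{lemma}\label{lem:code}
Let $b$ be a power of two and $0<\beta\le b^{-1/2}$. There are a set $\Omega$ of size $2b$, subsets $T_1,\dots,T_b\subset\Omega$, and distributions $p_\sigma$ on $\Omega$, for $\sigma\in\{\pm1\}^b$, such that $p_\sigma(T_l)=(1+\beta\sigma_l)/2$ for all $l$.
\end{lemma}

\begin{proof}
Let $\Omega=\{0,1\}^{\log_2b}\times\{\pm1\}$, index $l$ by $\{0,1\}^{\log_2b}$, and set $\chi_l(u,t)=t(-1)^{l\cdot u}$. Under the uniform law these functions are orthonormal, and any product of an odd number of them has mean zero. With $F=b^{-1/2}\sum_l\sigma_l\chi_l$, the function $(1+F)^2/2$ is therefore a probability density, under which $\chi_l$ has mean $\sigma_l/\sqrt b$. Mix it, with weight $\beta\sqrt b$, with the uniform law, and let $T_l=\{\chi_l=1\}$.
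\end{proof}

The second lemma is the standard bound for random access codes.

\begin{lemma}\label{lem:index}
Let $\sigma$ be uniform on $\{\pm1\}^{M_0}$, let $\xi$ be independent of $\sigma$, and let $Y$ be an $M$-bit function of $(\sigma,\xi)$. If the bits of $\sigma$ can be guessed from $(Y,\xi)$ with average error probability at most $2/5$, then $M\ge M_0/40$.
\end{lemma}

\begin{proof}
Let $e_i$ be the error probability for bit $i$, and let $h_2$ be the binary entropy. Independence of the bits, Fano's inequality and concavity give
\[
M\ge I(\sigma;Y\mid\xi)\ge\sum_iI(\sigma_i;Y\mid\xi)\ge\sum_i(1-h_2(e_i))\ge M_0(1-h_2(2/5))\ge M_0/40.\qedhere
\]
\end{proof}

\paragraph{The hard MDPs}
Fix $\beta\in(0,1]$. Let $n$ be the largest power of two not exceeding $S/4$, let $b$ be the largest power of two not exceeding $\min\{\beta^{-2},S/4\}$, and let $B=\lfloor\min\{H,S/(4b)\}\rfloor$. Then $Bb\ge c\min\{S,H/\beta^2\}$.

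There are $n$ \emph{hubs}, $2Bb$ \emph{leaves} $(i,\omega)\in[B]\times\Omega$, and one dummy leaf. Each hub has actions $(j,t)$, with $1\le j\le\lfloor A/2\rfloor$ and $t=\pm1$. The kernel encodes a vector $\sigma_{x,j,i}\in\{\pm1\}^b$ for every hub $x$, index $j$ and block $i\in[B]$. The number of encoded bits is
\begin{equation}\label{eq:bits}
M_0=n\lfloor A/2\rfloor Bb\ge c\,SA\min\{S,H/\beta^2\}.
\end{equation}
Action $(j,t)$ at hub $x$ leads to leaf $(i,\omega)$ with probability $p_{t\sigma_{x,j,i}}(\omega)/H$, and to the dummy leaf with the remaining probability $1-B/H$. At a leaf, the action \emph{stay} is a self-loop. The action \emph{return} has two versions.
\begin{itemize}
\item In version (a), it leads to a uniformly random hub. We set $\ell=2$.
\item In version (b), it leads to the root of a binary tree with $n-1$ internal states, whose bottom level consists of the hubs. Actions choose the branch. We set $\ell=\log_2n+2\le\log_2S$.
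\end{itemize}
In both versions, a round from hub to hub takes $\ell$ steps. At most $S$ states are used. Spare states are absorbing, and spare actions copy the transition of an existing action (\emph{return}, at a leaf). Spare states and actions always have reward zero.

\paragraph{The rewards}
Given $(i,l)$, call the leaves in $\{i\}\times T_l$ \emph{targets}. Action $(j,t)$ at $x$ reaches a target with probability $q_+$ if $t=\sigma_{x,j,i,l}$ and $q_-$ otherwise, where $q_\pm=(1\pm\beta)/(2H)$. Staying at a target has reward $1$, certain \emph{permitted} actions have reward $1/2$, and all other rewards are $0$. Returning is always permitted.
\begin{itemize}
\item In version (a), the query $(j,i,l)$ also permits $(j,+1)$ and $(j,-1)$ at every hub.
\item In version (b), the query $(x,j,i,l)$ also permits the tree actions leading to $x$, and $(j,+1)$ at $x$.
\end{itemize}
A hub action is \emph{good} if it is permitted and reaches a target with probability $q_+$.

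Subtract $1/2$ from all rewards, and write $W^\pi=V^\pi-H/2$ for the resulting values. Suppose that a policy stays at targets, otherwise uses permitted actions, and reaches a target with probability $q$ in every round. Its value at the starting hub is then
\[
\Phi(q)=\frac{\gamma qH/2}{1-(1-q)\gamma^\ell}.
\]
Let $u=1-\gamma^\ell\in[1/H,\ell/H]$. For $0\le q\le1/H$,
\begin{equation}\label{eq:slope}
\Phi'(q)=\frac{\gamma Hu}{2(u+q\gamma^\ell)^2}\ge\frac{\gamma H}{8u}\ge\frac{H^2}{16\ell}.
\end{equation}

\begin{lemma}\label{lem:values}
In version (a), if $\pi$ fails to play a good action at a fraction $\phi$ of the hubs, the mean of $W^\pi$ over the hubs is at most $\Phi(q_+-\phi\beta/H)$. In version (b), if no action is good, then $W^\pi\le\Phi(q_-)$ at every hub, for every $\pi$.
\end{lemma}

\begin{proof}
Let $\overline W$ be the mean of $W^\pi$ over the hubs in version (a), and the maximum in version (b). Since $\Phi\ge0$, we may assume $\overline W\ge0$. Shifted rewards are positive only at targets. So targets have value at most $H/2$, and other leaves have value at most $\gamma^{\ell-1}\overline W\in[0,H/2]$. We claim that at each hub $x$,
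\[
W^\pi(x)\le\gamma q_xH/2+(1-q_x)\gamma^\ell\,\overline W,
\]
where $q_x=q_+$ if $\pi(x)$ is good and $q_x=q_-$ otherwise. This is immediate unless $\pi(x)$ has success probability $q_+$ but is not permitted. In that case the higher probability adds at most $(q_+-q_-)H/2\le1/2$ to the bound, and the shifted reward subtracts $1/2$. Take the mean or the maximum over $x$, and solve for $\overline W$.
\end{proof}

\subsection{The proofs of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the encoded bits uniformly. For (a), use version (a) with $\beta=320\eps/H$. Every hub has exactly one good action, namely $(j,\sigma_{x,j,i,l})$, so the optimal shifted value at each hub is at least $\Phi(q_+)$. By Lemma~\ref{lem:values} and \eqref{eq:slope}, an $\eps$-optimal policy satisfies
\[
\eps\ge\frac{H^2}{32}\cdot\frac{\phi\beta}{H}=10\phi\eps .
\]
Its hub actions thus reveal $\sigma_{x,j,i,l}$ for at least nine tenths of the hubs. Running the decoder on each query $(j,i,l)$ gives guesses for all bits, with average error at most $\frac13+\frac23\cdot\frac1{10}=\frac25$. Lemma~\ref{lem:index} and \eqref{eq:bits} give the claim.

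For (b), use version (b) with $\beta=40\ell\eps/H$. On the query $(x,j,i,l)$, the optimal shifted value at $x$ is at least $\Phi(q_+)$ if $\sigma_{x,j,i,l}=1$. Otherwise it is at most $\Phi(q_-)$, by Lemma~\ref{lem:values}. These numbers differ by at least $\beta H/(16\ell)>2\eps$. So every bit can be guessed with error at most $1/3$, and we conclude in the same way.
\end{proof}

To pass from bits to nonzero entries, we round. Round each entry of a kernel down to a multiple of $1/\lceil SH^2/\zeta\rceil$, and add the deficit of each row to one entry in its support. Each row moves by at most $\zeta/H^2$ in total variation, so the value of every policy moves by at most $\zeta$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Round $\wt P$ with $\zeta=\epsopt/2$ and store it in $O(Z\log(SAH/\epsopt))$ bits. An optimal policy for the rounded kernel is $\epsopt$-optimal for $\wt P$. This gives an $\eps$-policy sketch, to which Theorem~\ref{thm:lower}(a) applies.
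\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlower}]
Use version (a) with a single hub $x$, with $\beta=25\eps/H$, and with $B$ reduced to $\min\{B,m\}$. For $i\in[B]$, let $\pi_i$ play $(1,+1)$ at the hub, stay at all leaves of block $i$, and return from all other leaves. Give reward $1$ for staying in $\{i\}\times T_l$, and $0$ otherwise. Block $i$ has probability $1/H=1-\gamma$, so
\[
V^{\pi_i}(x)=\frac{\gamma(1+\beta\sigma_{x,1,i,l})}{2(1-\gamma^3)} .
\]
The two possible values differ by at least $\beta H/6>4\eps$.

Suppose that every kernel in this family has a $k$-sparse model that $(\eps,1/3)$-evaluates $\{\pi_i\}$. The rows at the leaves are deterministic, so the model leaves them unchanged. Store the one hub row that the policies use, rounded with $\zeta=\eps$. This takes $O(k\log(SH^2/\eps))$ bits, and it reveals each of the $Bb$ bits $\sigma_{x,1,i,l}$ with error at most $1/3$. Now apply Lemma~\ref{lem:index}, with $Bb\ge c\min\{S,\min\{m,H\}/\beta^2\}$.
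\end{proof}

\subsection{The chain absorbed at a set of states}\label{sec:flow}

We turn to Theorem~\ref{thm:upper}. Fix a kernel $P$, a policy $\pi$, a reward $r$ and a nonempty set of states $X$. Let $G=(I-\gamma P_\pi)^{-1}$ and $v=V^\pi/H\in[0,1]^S$.

View discounting as killing. At a state $u$, the chain moves to a new \emph{terminal} state $\bar u$ with probability $1-\gamma$, and otherwise follows $P_\pi$. Set $v(\bar u)=r_\pi(u)$. Then $v$ is the expected terminal payoff, and $G(s,x)$ is the expected number of visits to $x$ from $s$.

\citet{aky} isolate the effect of one state by making it absorbing. We do this for all of $X$. Let $\nu_u$ be the law of the first state, starting from $u$ and counting time zero, that is terminal or lies in $X$. The chain observed only at such states has transitions
\[
Q(x,y)=(1-\gamma)\mathbf 1\{y=\bar x\}+\gamma\sum_uP_\pi(x,u)\nu_u(y).
\]
Here and below, $x$ ranges over $X$, and $y$ over $X$ and the terminals. The restriction of $G$ to $X\times X$ is the inverse of the restriction of $I-Q$.

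\paragraph{Additional Notation}
Start one trajectory from each state of $X$, and define the resulting occupancy and flow by
\[
\mu(x)=\sum_{s\in X}G(s,x),\qquad w(x,y)=\mu(x)Q(x,y).
\]
For a function $F$ of pairs, let $\av F=\sum_{x,y}w(x,y)F(x,y)$. For a function $a$ of states, let $\nabla a=a(y)-a(x)$. Call $a$ \emph{grounded} if it vanishes on terminals, and define its energy by $\cE(a)=\av{(\nabla a)^2}$. For a starting state $s\in X$, define the grounded functions
\[
h(x)=G(s,x)/\mu(x),\qquad f=\sqrt h .
\]
Finally, let $K=1+\log S$.

Part (ii) of the next lemma is the total variance bound of \citet{azar} in this notation. Part (iii) is the entropy inequality. It lets the single flow $w$ serve every starting state at only a logarithmic cost.

\begin{lemma}\label{lem:energy}
For every $s\in X$: \textup{(i)} $\av{h(x)\nabla a}=-a(s)$ for all grounded $a$; \textup{(ii)} $\av{h(x)(\nabla v)^2}\le1$; \textup{(iii)} $\cE(f)\le K$; and \textup{(iv)} $\cE(fv)\le4K$.
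\end{lemma}

\begin{proof}
For (i), the left side is $\sum_xG(s,x)(Qa-a)(x)=-a(s)$.

Let $t(x)$ be the total flow from $x$ to terminals. Taking $a=\mathbf 1_X$ in (i) gives the first identity below. The other two follow by summing it, and (i), over $s\in X$, since the functions $h$ sum to one on $X$:
\begin{equation}\label{eq:exit}
\sum_xt(x)h(x)=1,\qquad\sum_xt(x)=|X|,\qquad\av{\nabla a}=-\sum_xa(x).
\end{equation}

For (ii), use $(\nabla v)^2=\nabla(v^2)-2v(x)\nabla v$. The last term contributes nothing, because $Qv=v$ on $X$. Split $v^2$ into its parts on $X$ and on the terminals. Then (i) and \eqref{eq:exit} give $\av{h(x)\nabla(v^2)}\le-v(s)^2+1$.

For (iii), pairs with $y$ terminal contribute $\sum_xt(x)h(x)=1$. For the other pairs, use
\[
(f(x)-f(y))^2\le h(x)\log\frac{h(x)}{h(y)}+h(y)-h(x),
\]
which follows from $\log z\le z-1$ at $z=f(y)/f(x)$. The logarithmic term is zero if $h(x)=0$, and $w(x,y)h(x)>0$ implies $h(y)>0$. Apply (i) to $a=\log h$, with $a=0$ where $h=0$. By \eqref{eq:exit} and Jensen's inequality,
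\[
\sum_{x,y\in X}w(x,y)h(x)\log\frac{h(x)}{h(y)}=\log h(s)+\sum_xt(x)h(x)\log\frac1{h(x)}\le\log h(s)+\log|X| .
\]
Also, \eqref{eq:exit} gives $\sum_{x,y\in X}w(x,y)\nabla h=1-\sum_xh(x)\le1-h(s)$. Since $\log h(s)+1-h(s)\le0$, these pairs contribute at most $\log|X|$.

For (iv), write $\nabla(fv)=f(x)\nabla v+v(y)\nabla f$. Then (ii) and (iii) give $\sqrt{\cE(fv)}\le1+\sqrt K$.
\end{proof}

Merge the terminals into one point $o$. The form $\cE$ is positive definite on grounded functions, since $w(x,\bar x)>0$. Its effective resistance,
\[
R(u,u')=\max_{a\ne0}\frac{(a(u)-a(u'))^2}{\cE(a)},
\]
is a metric on $X\cup\{o\}$ \citep{kr}. If $\mathsf L$ is the matrix of $\cE$ on $\R^X$, we have Foster's identity
\begin{equation}\label{eq:foster}
\av R=\operatorname{tr}(\mathsf L^{-1}\mathsf L)=|X| .
\end{equation}

We will conserve flow near a few landmarks in this metric. The next lemma combines the least-element lists of \citet{cohen97} with the alternating search of \citet{tz}.

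\begin{lemma}\label{lem:landmark}
Let $\kappa=2\log_2(S+2)$. In a metric space with at most $S+1$ points and distance $R$, each point $u$ can be given a list $\mathcal B(u)$ of at most $\kappa$ points so that the following holds. Every pair $x,y$ has a landmark $\lambda_{xy}\in\mathcal B(x)\cap\mathcal B(y)$ within distance $2\kappa R(x,y)$ of both $x$ and $y$.
\end{lemma}

\begin{proof}
Order the points at random, and let $\mathcal B(u)$ consist of the first point of each closed ball around $u$. Its size is at most the number of records in a random permutation, so $\mathbb E\,2^{|\mathcal B(u)|}\le\prod_{i\le S+1}(1+1/i)=S+2$. By Markov's inequality and a union bound, some order makes every list have size at most $\kappa$.

For $i=0,1,2,\dots$, take the ball of radius $iR(x,y)$, around $x$ for even $i$ and around $y$ for odd $i$. These balls are nested, so their first points can only move earlier in the order. All of these points lie in $\mathcal B(x)\cup\mathcal B(y)$. Hence balls $i$ and $i+1$ have the same first point for some $i+1\le2\kappa$. Take this point as $\lambda_{xy}$.
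\end{proof}

\subsection{Reweightings that preserve values}

Call a row \emph{large} if it has more than $k$ nonzero entries. Let $E$ be the set of nonzero entries $e=(x,a,u)$ of large rows, and write $P_e=P(u\mid x,a)$. For $z\in\R^E$, extended by zero to other entries, consider the reweighting $P_e\mapsto P_e(1+\eta z(e))$. It changes $\gamma P_\pi$ by $\eta\Delta_z$, where
\[
\Delta_z(x,u)=\gamma P_\pi(x,u)\,z(x,\pi(x),u).
\]
For small $\eta$, it therefore changes $v$ to
\begin{equation}\label{eq:series}
v+\eta\,G\Delta_zv+\eta^2(G\Delta_z)^2v+\cdots .
\end{equation}
The main step of the proof finds a subspace of at least half the dimension in which both displayed corrections are small on average, for every reward.

\begin{proposition}\label{prop}
Let $\tau=16\kappa m/k$. Suppose that $\tau K^3\le10^{-4}$ and $E\ne\emptyset$. There are orthonormal vectors $z_1,\dots,z_D\in\R^E$, with $D\ge|E|/2$, that do not depend on the reward and have the following properties. Each $z_j$ preserves row sums and satisfies $\sum_ez_j(e)=0$. For every $\pi\in\Pi$, reward $r$ and state $s$,
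\[
\sum_j\big[(G\Delta_{z_j}v)(s)\big]^2\le25K^2\tau,\qquad
\Big|\sum_j\big((G\Delta_{z_j})^2v\big)(s)\Big|\le7K^2\sqrt\tau .
\]
\end{proposition}

\begin{proof}
Let $X$ be the set of states with a large row, so that $|E|>k|X|$. For each policy, form the flow, resistance and landmarks of Section~\ref{sec:flow}. None of these depends on $r$. The flow carried by an entry $e=(x,a,u)$, and its \emph{leverage}, are
\[
w_e(y)=\mathbf 1\{a=\pi(x)\}\,\gamma\mu(x)P_e\,\nu_u(y),\qquad\rho_e=\sum_yw_e(y)R(x,y).
\]
The flows $w_e(y)$ of the entries at $x$ sum to at most $w(x,y)$, so $\sum_e\rho_e\le|X|$ by \eqref{eq:foster}. Writing $x_e$ for the state of $e$, let
\[
\av F_z=\sum_ez(e)\sum_yw_e(y)F(x_e,y).
\]

\emph{Step 1: the subspace.} Impose the following linear conditions on $z$.
\begin{enumerate}
\item $\sum_ez(e)=0$, and $\sum_eP_ez(e)=0$ within each large row.
\item For each policy, $z(e)=0$ whenever $\rho_e>8m/k$.
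\item For each policy, each $u\in X$ and each $\lambda\in\mathcal B(u)$, we have $\av{\mathbf 1\{\lambda_{xy}=\lambda\}\nabla\mathbf 1_u}_z=0$.
\end{enumerate}
The hypothesis gives $k\ge8\kappa m$. The number of conditions is therefore at most
\[
1+|E|/k+k|X|/8+m\kappa|X|\le|E|/2 .
\]
Let $z_1,\dots,z_D$ be an orthonormal basis of the solutions, and abbreviate $\av\cdot_{z_j}$ to $\av\cdot_j$.

From now on, fix $\pi$ and $r$. Condition 3 holds trivially when $\lambda\notin\mathcal B(u)$. By linearity, for every grounded $a$ and every function $\psi$ on $X\cup\{o\}$,
\begin{equation}\label{eq:conserve}
\av{\psi(\lambda_{xy})\nabla a}_j=0,\qquad\text{and in particular}\quad\av{\nabla a}_j=0 .
\end{equation}

\emph{Step 2: three inequalities.} Let $a,a_1,\dots,a_D$ be grounded, let $F$ be a function of pairs, and put $\norm{a_\bullet}^2=\sum_j\cE(a_j)$. We claim that
\begin{align}
\Big|\sum_j\av{F\,\nabla a_j}_j\Big|&\le\sqrt{\tau\av{F^2}}\;\norm{a_\bullet},\label{eq:T1}\\
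\Big|\sum_j\av{a_j(x)\nabla a}_j\Big|&\le\sqrt{\tau\cE(a)}\;\norm{a_\bullet},\label{eq:T2}\\
\Big|\sum_j\av{F\,a_j(x)}_j\Big|&\le\av{|F|}\,\max_u\Big(\sum_ja_j(u)^2\Big)^{1/2},\label{eq:T3}
\end{align}
and that \eqref{eq:T2} and \eqref{eq:T3} also hold with $a_j(y)$ in place of $a_j(x)$.

Assign to each pair $(x,y)$ two points $u_{xy},u'_{xy}$ at resistance at most $2\kappa R(x,y)$ from each other. For an entry $e$ at $x$, consider the functional
\[
T_e(a)=\sum_yw_e(y)F(x,y)\big(a(u_{xy})-a(u'_{xy})\big)
\]
on the Hilbert space of grounded functions with squared norm $\cE$. By the definition of $R$ and Cauchy--Schwarz, its dual norm satisfies $\norm{T_e}_*^2\le2\kappa\rho_e\sum_yw_e(y)F(x,y)^2$. The $z_j$ are orthonormal and are supported where $\rho_e\le8m/k$. Bessel's inequality, applied in each coordinate of the dual space, gives
\[
\sum_j\Big\|\sum_ez_j(e)T_e\Big\|_*^2\le\sum_{e:\,\rho_e\le8m/k}\norm{T_e}_*^2\le\tau\av{F^2}.
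\]
Hence $|\sum_{j,e}z_j(e)T_e(a_j)|\le\sqrt{\tau\av{F^2}}\,\norm{a_\bullet}$. Choosing the two points to be $y$ and $x$ gives \eqref{eq:T1}. Choosing them to be $x$ (or $y$) and $\lambda_{xy}$, with $F=\nabla a$, gives \eqref{eq:T2}, because the landmark term vanishes by \eqref{eq:conserve}. Finally, \eqref{eq:T3} follows from Cauchy--Schwarz in $j$, since $\sum_jz_j(e)^2\le1$ for every $e$.

\emph{Step 3: the first-order term.} Let $U_j=G\Delta_{z_j}v$, extended by zero to terminals. If $\varphi$ is the image under $G$ of a vector supported on $X$, the strong Markov property gives $\varphi(u)=\sum_{y\in X}\nu_u(y)\varphi(y)$ at every state $u$. Both $U_j$ and $G\Delta_{z_j}U_j$ have this form, so it suffices to prove the two bounds for $s\in X$.

For $\varphi=v$ and for $\varphi=U_j$ we have $\varphi(u)=\sum_y\nu_u(y)\varphi(y)$. Since $\Delta_{z_j}$ has zero row sums, it follows that $(G\Delta_{z_j}\varphi)(s)=\av{h(x)\nabla\varphi}_j$. Now use the identity
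\[
h(x)\nabla\varphi=\nabla(h\varphi)-2(f\varphi)(y)\,\nabla f+\varphi(y)(\nabla f)^2 .
\]
The first term on the right is removed by \eqref{eq:conserve}, which leaves
\begin{equation}\label{eq:key}
(G\Delta_{z_j}\varphi)(s)=-2\av{(f\varphi)(y)\,\nabla f}_j+\av{\varphi(y)(\nabla f)^2}_j .
\end{equation}
Take $\varphi=v$ and a unit vector $\theta\in\R^D$. Apply \eqref{eq:T2} with $a_j=\theta_jfv$, and \eqref{eq:T1} with $a_j=\theta_jf$ and $F=v(y)\nabla f$. By Lemma~\ref{lem:energy},
\[
\Big|\sum_j\theta_jU_j(s)\Big|\le2\sqrt{\tau\cE(f)\cE(fv)}+\sqrt\tau\,\cE(f)\le5K\sqrt\tau .
\]
This proves the first bound: the quantity $\varsigma=\max_u(\sum_jU_j(u)^2)^{1/2}$ is at most $5K\sqrt\tau$.

\emph{Step 4: the second-order term.} Let $g_j=fU_j$ and $\Gamma=\norm{g_\bullet}$. Take $\varphi=U_j$ in \eqref{eq:key} and sum over $j$. Then \eqref{eq:T2} and \eqref{eq:T3} give
\[
\Big|\sum_j(G\Delta_{z_j}U_j)(s)\Big|\le2\sqrt{\tau K}\,\Gamma+K\varsigma .
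\]
The second bound follows once we show $\Gamma\le1$.

Let $J^2=\sum_j\av{h(x)(\nabla U_j)^2}$. Since $\nabla g_j=f(x)\nabla U_j+U_j(y)\nabla f$, we have
\begin{equation}\label{eq:Gamma}
\Gamma^2\le2J^2+2K\varsigma^2 .
\end{equation}
On $X$ we have $U_j-QU_j=\Delta_{z_j}v$. Multiplying by $\mu hU_j$ and summing gives $\av{(hU_j)(x)\nabla U_j}=-\av{(hU_j)(x)\nabla v}_j$. Combine this with $(\nabla U_j)^2=\nabla(U_j^2)-2U_j(x)\nabla U_j$ and Lemma~\ref{lem:energy}(i) to obtain
\[
\av{h(x)(\nabla U_j)^2}=-U_j(s)^2+2\av{(hU_j)(x)\nabla v}_j .
\]
Next, expand
\[
(hU_j)(x)\nabla v=g_j(x)\nabla(fv)-(g_jv)(x)\nabla f-U_j(x)\cdot f(x)\nabla v\,\nabla f .
\]
Since $\nabla(g_jv)=v(y)\nabla g_j+g_j(x)\nabla v$, Lemma~\ref{lem:energy}(ii) gives $\norm{g_\bullet v}\le\Gamma+\varsigma$. Parts (ii) and (iii) give $\av{|f(x)\nabla v\,\nabla f|}\le\sqrt K$. Bound the first two terms of the expansion by \eqref{eq:T2}, and the third by \eqref{eq:T3}:
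\[
J^2/2\le2\sqrt{\tau K}\,\Gamma+\sqrt{\tau K}\,(\Gamma+\varsigma)+\sqrt K\,\varsigma .
\]
The hypothesis gives $\sqrt{\tau K}\le0.01$ and $\varsigma\le\sqrt K\varsigma\le0.05$. Substituting into \eqref{eq:Gamma} yields $\Gamma^2\le0.12\,\Gamma+0.21$, so $\Gamma\le1$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:upper}}

Let $\alpha=\eps/H$. We must preserve each normalized value $v$ to within $\alpha$. Since $K$ and $\kappa$ are $O(L)$, the choice of $k$ gives $\tau=O(\alpha^2/(CL^8))$. For large $C$, Proposition~\ref{prop} therefore applies to every kernel with a large row.

\paragraph{The construction}
Let $p_0=\alpha/(4S^2AH)$. To \emph{prune} a kernel, set each entry in $(0,p_0)$ to zero and add its mass to the largest entry of its row. Fix a small step size $\eta\le1/(2H)$. Prune $P$, and repeat the following while a large row remains.
\begin{enumerate}
\item Compute the vectors $z_1,\dots,z_D$ of Proposition~\ref{prop} for the current kernel.
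\item Draw $z$ uniformly from $\{\pm z_1,\dots,\pm z_D\}$, and replace each $P_e$ by $P_e(1+\eta z(e))$.
\item Prune.
\end{enumerate}
Every iterate is a kernel, no zero entry becomes positive, and the reward is never used. The output $\wt P$ is thus a $k$-sparse model, provided that the procedure stops.

\paragraph{The length of the walk}
Let $\Lambda=\log(4/p_0)=O(L)$, and consider the potential
\[
\Psi=\sum_{e\in E}\log(4P_e/p_0).
\]
After pruning, $|E|\le\Psi\le\Lambda|E|$. We have $\sum_ez(e)=0$, $\norm z_2=1$, and $\log(1+u)\le u-u^2/3$ for $|u|\le1/2$. So each reweighting lowers $\Psi$ by at least $\eta^2/3$.

The rest of an iteration cannot raise $\Psi$. A pruned entry is at least $p_0/2$, so its removal lowers $\Psi$ by at least $\log2$. The entry that receives its mass is at least $1/S$, so it less than doubles. When a row ceases to be large, only positive terms are removed.

Hence the procedure stops after at most $T=3S^2A\Lambda/\eta^2$ iterations. Let $\Psi_t$ and $D_t$ be the potential and dimension at iteration $t$. Since $D_t\ge\Psi_t/(2\Lambda)$, and $\Psi_t\ge1$ until the end, every run satisfies
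\begin{equation}\label{eq:time}
\sum_t\frac{\eta^2}{D_t}\le6\Lambda\sum_t\frac{\Psi_t-\Psi_{t+1}}{\Psi_t}\le6\Lambda\big(1+\log(S^2A\Lambda)\big)=O(L^2).
\end{equation}

\paragraph{The error}
Fix $r$, $\pi\in\Pi$ and a state $s$. We split the total change in $v(s)$ into four parts and bound each by $\alpha/4$.

First, at most $S^2A$ entries are ever pruned, and each changes $v(s)$ by at most $Hp_0$. The total is at most $\alpha/4$.

Second, $\norm{G\Delta_z}_{\infty\to\infty}\le H$. The terms of order three and higher in \eqref{eq:series} thus contribute at most $2T(H\eta)^3$ over the whole run. This is proportional to $\eta$, so it is at most $\alpha/4$ for small $\eta$.

Third, let $Y_t$ be the sum of the first-order and second-order terms of \eqref{eq:series} at $s$ in iteration $t$. The first-order term has conditional mean zero, because the sign of $z$ is random. Proposition~\ref{prop} and \eqref{eq:time} give, for large $C$,
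\[
\sum_t\big|\mathbb E[Y_t\mid\text{past}]\big|\le7K^2\sqrt\tau\sum_t\frac{\eta^2}{D_t}=O(L^4\sqrt\tau)\le\frac\alpha4 .
\]

Fourth, consider the martingale with increments $Y_t-\mathbb E[Y_t\mid\text{past}]$. Its increments are at most $4H\eta\le\alpha/(100L)$ in absolute value, and its conditional variances sum to at most
\[
25K^2\tau\sum_t\frac{\eta^2}{D_t}+T(H\eta)^4\le\frac{\alpha^2}{100L},
\]
for large $C$ and small $\eta$. By the inequality of \citet{freedman}, a martingale with increments bounded by $b$ and total conditional variance at most $V$ moves by more than $u$ with probability at most $2\exp(-u^2/(2V+2bu/3))$. At $u=\alpha/4$ this is at most $2e^{-L}\le\delta/(Sm)$.

A union bound over $s$ and $\pi$ completes the proof. \qed

\medskip
All requirements on $\eta$ are met by an inverse polynomial in $S$, $A$, $H$, $L$ and $1/\alpha$, so the walk has polynomially many steps.

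\section{Conclusion}

The bound $H^3/\eps^2$ has different meanings for planning and for prediction. For planning, it is the amount of information that a reusable model must hold per state-action pair, and the empirical MDP holds little more than that. For prediction, one factor of $H$ is only a cost of estimation, and it can be removed once the kernel is known.

Our bounds leave logarithmic gaps. In particular, Theorem~\ref{thm:upper} improves on sampling only when $H/m$ exceeds a power of $L$. Also, Theorems~\ref{thm:upper} and~\ref{thm:mlower} determine the size of the largest row needed for $m$ policies, but not the total number of entries. It would be useful to close these gaps, and to construct the sparse model in nearly linear time.

\end{document}
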